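# A critical temperature for the finite-width expansion of Bayesian ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zavatone-Veth, Canatar, Ruben and Pehlevan conjectured a universal formula for the leading finite-width correction to the hidden layer kernels of a Bayesian neural network. The formula has a finite zero-temperature limit, which suggests that it holds at every temperature. We show that it does not, and find where it stops holding. We study bias-free fully connected ReLU networks of width $n$ with a Gaussian likelihood. The inputs are fixed and linearly independent, and the targets are one-hot, with at least two classes and at least two examples per class. At every depth, the formula has error $O(n^{-2})$ down to a temperature exponentially small in $n$. Below another exponentially small temperature, its error is of order one. For one hidden layer, and for all sufficiently deep networks, the two temperatures match on the exponential scale. They are determined by the prior probabilities that the network vanishes on subsets of the training set. At any depth and any large width, the last-layer features of each class coincide in the zero-temperature limit, so this limit does not commute with the infinite-width limit.

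## 1 Introduction

An infinitely wide Bayesian neural network is a Gaussian process (GP), and its hidden layer kernels do not depend on the targets [3–5]. At large finite width, representation learning is therefore usually studied as a perturbation of this limit. Zavatone-Veth et al. [1, Conjecture 1] proposed a formula for the leading perturbation that applies to any architecture with a linear readout and a Gaussian likelihood.

Much of the interest lies at low temperature, where the network interpolates its training data. The formula of [1] remains bounded in this limit when the GP kernel is invertible, and Roberts, Yaida and Hanin [2] derived a zero-temperature version for fully connected networks. For linear networks, it agrees with non-perturbative calculations [11, 12]. The authors of [1] leave open whether there are non-perturbative contributions that their expansion misses.

We show that there are, for bias-free ReLU networks with linearly independent inputs and one-hot targets. Our contributions are as follows.

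- We determine how far the formula extends in temperature (§3). For a fixed dataset, it breaks down at an inverse temperature $e^{\Theta(n)}$. We identify this value up to a factor $e^{o(n)}$ for one hidden layer and for all sufficiently deep networks, and bound it on both sides at the remaining depths.
- We describe the representations that replace the perturbative ones (§4). Examples of a class pass through a vanishing fraction of the units of one layer, and their features merge. For one hidden layer we compute the limiting kernel whenever a single phase dominates.
- We show by an example that exponentially low temperatures are unnecessary when the dataset grows (§5). With a sample size equal to a small multiple of $n$, a polynomially small temperature already switches off most units.

## 2 Preliminaries

Greek subscripts index the $p$ training examples, and $[p]=\{1,\dots,p\}$. Norms are Euclidean or Frobenius. Except in §5, the dataset and the depth are fixed while $n\to\infty$. Positive constants $c,C$ may depend on them, but never on the width or the temperature.

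### 2.1 Bayesian ReLU networks with one-hot targets

The network has $L\ge1$ hidden layers of width $n$, and $k$ outputs. With $\phi(u)=\max(u,0)$, it is defined by

$$
\psi^{(0)}_\mu=\frac{x_\mu}{\sqrt{n_0}},\qquad h^{(\ell)}_\mu=W^{(\ell)}\psi^{(\ell-1)}_\mu,\qquad \psi^{(\ell)}_\mu=\frac{\phi(h^{(\ell)}_\mu)}{\sqrt n},\qquad f_\mu=W^{(L+1)}\psi^{(L)}_\mu .
$$

Under the prior, written $\mathbb P$ and $\mathbb E$, the weights $\Theta$ are independent standard Gaussians. By homogeneity, other prior variances amount to rescaling the inputs and the kernels. A unit is *active* on an example if its preactivation is positive, and *silent* otherwise.

We assume throughout that:

- the inputs $x_\mu\in\mathbb R^{n_0}$ are linearly independent;
- the targets $y_\mu\in\mathbb R^k$ are one-hot, $k\ge2$, and each of the $k$ classes contains at least two examples.

Let $F$ and $Y$ be the $p\times k$ matrices of outputs and targets. At inverse temperature $\beta\ge1$, the posterior has density proportional to $\exp(-\beta\|F-Y\|^2/2)$ with respect to the prior. We write $\langle\cdot\rangle$ for posterior averages and $\Pi$ for posterior probabilities.

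### 2.2 The Gaussian process limit and its leading correction

The hidden layer kernels are $K^{(\ell)}_{\mu\nu}=\psi^{(\ell)}_\mu\cdot\psi^{(\ell)}_\nu$. We put $G_{xx}=K^{(0)}$ and $G_{yy}=YY^\top/k$, and omit the superscript when $\ell=L$. The infinite-width kernels are

$$
K^{(0)}_\infty=G_{xx},\qquad K_\infty^{(\ell)}=\mathsf T(K_\infty^{(\ell-1)}),\qquad \mathsf T(G)=\mathbb E_{h\sim\mathcal N(0,G)}\,\phi(h)\phi(h)^\top .
$$

They are positive definite, since for $G\succ0$ each coordinate of $h$ has a positive probability of being the only positive one.

By an *observable* we mean a fixed polynomial $O$ in the entries of $K^{(1)},\dots,K^{(L)}$. The prediction of [1] for $\langle O\rangle$ is

$$
\langle O\rangle_{\rm pert}=\mathbb EO+\frac k2\sum_{\mu,\nu}\big[\Gamma^{-1}G_{yy}\Gamma^{-1}-\Gamma^{-1}\big]_{\mu\nu}\operatorname{cov}(O,K_{\mu\nu}),\qquad \Gamma=K_\infty+\beta^{-1}I, \tag{1}
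$$

where the covariance is taken under the prior. This differs from the infinite-width value of $O$ by $O(1/n)$, uniformly in $\beta$.

## 3 The range of validity of perturbation theory

### 3.1 A critical temperature for hidden layer observables

For $S\subseteq[p]$, define

$$
P_S=\mathbb P(f_\mu=0\text{ for all }\mu\in S),\qquad g(S)=(k-1)\big(|S|-\#\{\text{classes that meet }S\}\big).
$$

Write $g=g([p])=(k-1)(p-k)$, and set

$$
\beta_c=\min_{S:\,g(S)>0}P_S^{-2/g(S)} . \tag{2}
$$

Let $q_S(G)$ be the probability that $h\sim\mathcal N(0,G)$ has $h_\mu\le0$ for all $\mu\in S$, and let $q=q_{[p]}(K_\infty^{(L-1)})$. Appendix A shows that

$$
\frac{2\log2}{g}-o(1)\le\frac{\log\beta_c}{n}\le\frac{2\log(1/q)}{g}+o(1),\qquad \frac12-\frac{C_0\sqrt{\log p}}{L}\le q\le\frac12, \tag{3}
$$

where $C_0$ is an absolute constant. Our sharp results assume

$$
L=1\qquad\text{or}\qquad q>1/4. \tag{$*$}
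$$

By (3), this holds for every dataset once $L>4C_0\sqrt{\log p}$.

**Theorem 1.** *Assume $(*)$ and fix $\delta>0$. The following hold for all large $n$.*

*(a) For every observable, $\langle O\rangle=\langle O\rangle_{\rm pert}+O(n^{-2})$, uniformly over $1\le\beta\le e^{-\delta n}\beta_c$.*

*(b) For every $\beta\ge e^{\delta n}\beta_c$, we have $\langle\det K\rangle\le e^{-cn}$, whereas $\langle\det K\rangle_{\rm pert}\to\det K_\infty>0$.*

*Without $(*)$, part (a) holds with $\beta_c$ replaced by $\min(\beta_c,16^{n/g})$, and part (b) holds with $\beta_c$ replaced by $q^{-2n/g}$.*

The proof is in Appendix C. Part (a) confirms (1) at fixed temperature and far beyond. Part (b) shows that, under $(*)$, this range cannot be enlarged by any exponential factor. The discrepancy is of order one, so no finite number of further corrections in powers of $1/n$ with bounded coefficients can remove it. In (b), $\det K$ still has a deterministic posterior limit, as the conjecture of [1] requires.

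### 3.2 Origin of the transition

An informal count explains (2). Put $\varepsilon=\beta^{-1/2}$. A typical network must meet $pk$ conditions to fit the data to accuracy $\varepsilon$, which has prior probability of order $\varepsilon^{pk}$.

Suppose instead that, in some layer, $m$ examples of one class all activate the same single unit. By homogeneity, their outputs are positive multiples of one another. Fitting the first example takes $k$ conditions, but fitting each of the others takes only one. This saves $(k-1)(m-1)$ conditions.

Doing this for every class within a set $S$ saves $g(S)$ conditions. The price is that almost all units of the layer must be silent on $S$, which has probability roughly $P_S$. These networks therefore have weight about $P_S\,\beta^{g(S)/2}$ relative to typical ones. The first such weight reaches one at $\beta_c$. Appendix B proves that, under $(*)$, this count is correct up to $e^{o(n)}$ and that no other configuration does better.

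## 4 Learned representations below the critical temperature

We measure the variability within a class by

$$
D_{\mu\nu}=\|\psi_\mu-\psi_\nu\|^2=K_{\mu\mu}+K_{\nu\nu}-2K_{\mu\nu}.
$$

For $\mu\ne\nu$, formula (1) predicts that $\langle D_{\mu\nu}\rangle$ tends to a positive constant. Since $D_{\mu\nu}$ is linear in $K$, the results below show that (1) fails for the average kernel itself. They are proved in Appendix D.

### 4.1 The zero-temperature limit

The first result does not need $(*)$.

**Theorem 2.** *At every depth there is a constant $A$ such that, for all large $n$, all $\beta\ge e^{An}$ and all $\mu,\nu$ in the same class,*

$$
\langle D_{\mu\nu}\rangle\le\beta^{-1/20}.
$$

For distinct examples of one class, Theorems 1 and 2 give

$$
\lim_{n\to\infty}\lim_{\beta\to\infty}\langle D_{\mu\nu}\rangle=0<\lim_{\beta\to\infty}\lim_{n\to\infty}\langle D_{\mu\nu}\rangle .
$$

Thus the zero-temperature version of (1) is false for these networks, already at order $n^0$. However wide the network is, its zero-temperature features show the within-class part of neural collapse [17].

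### 4.2 Phases, and networks with a single hidden layer

At intermediate temperatures, the set of largest weight identifies examples that merge.

**Theorem 3.** *Assume $(*)$ and let $\beta=\beta_n\le e^{O(n)}$. Suppose that a fixed nonempty set $S$ satisfies*

$$
P_S\,\beta^{g(S)/2}\ge e^{\delta n}P_{S'}\,\beta^{g(S')/2}\qquad\text{for all }S'\ne S,
$$

*for some $\delta>0$ and all large $n$. Then, with posterior probability at least $1-e^{-cn}$, there is a layer in which every example of $S$ activates $o(n)$ units. Moreover, $\langle D_{\mu\nu}\rangle\le e^{-cn}$ for all $\mu,\nu\in S$ in the same class. If $L=1$, then*

$$
\langle K\rangle\to K^{S}:=\mathbb E_{h\sim\mathcal N(0,G_{xx})}\big[\phi(h)\phi(h)^\top\,\big|\,h_\mu\le0\text{ for all }\mu\in S\big].
$$

For one hidden layer, $P_S=q_S(G_{xx})^n$, so the phases are explicit. For example, orthogonal inputs have $q_S(G_{xx})=2^{-|S|}$. A class of size $m$ then collapses when $n^{-1}\log\beta$ passes

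$$
\frac{2m\log2}{(k-1)(m-1)} .
$$

At that point the rows and columns of the limiting kernel that belong to this class jump to zero. Larger classes collapse first.

### 4.3 Deep networks

In a sufficiently deep network, all classes collapse together.

**Corollary 4.** *Suppose that $2q>2^{-1/(p-k)}$, which by (3) holds at all sufficiently large depths. Fix $\delta>0$. Then $\langle D_{\mu\nu}\rangle\le e^{-cn}$ for all large $n$, all $\beta\ge e^{\delta n}\beta_c$ and all $\mu,\nu$ in the same class.*

The posterior therefore passes directly from the perturbative regime to complete collapse. By (3), the location of this transition loses its dependence on the inputs as the depth grows:

$$
\frac{\log\beta_c}{n}=\frac{\log4}{(k-1)(p-k)}\Big(1+O\big(\sqrt{\log p}/L\big)\Big)+o(1).
$$

## 5 Learned representations on large datasets

The factor $1/g$ in (3) suggests that the transition moves to milder temperatures as $p$ grows. We confirm this for one family of inputs, in Appendix E.

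**Theorem 5.** *Let $L=1$, $k=2$ and $G_{xx}=(I+\mathbf 1\mathbf 1^\top)/2$. For each $\eta\in(0,1/2)$ there is a constant $A$ with the following property. If*

$$
A\le p\le n/A\qquad\text{and}\qquad\beta\ge n^{An/p},
$$

*then, with posterior probability at least $1-e^{-n}$, at most $\eta p$ examples activate $\eta n$ or more units.*

Under the prior, each example activates about half of the units. When $p$ is a small fixed multiple of $n$, a polynomially small temperature is thus enough to change the activity of the layer at order one.

## 6 Related work

The expansion (1) is due to Zavatone-Veth et al. [1], who build on Yaida's analysis of the prior [6]. Hanin [7] proved expansions for prior cumulants. For a fixed likelihood, Hron et al. [5] proved convergence to the GP posterior, and Trevisan [8] gave rates. Celli [9] and Nica and Ortmann [10] obtained higher-order approximations to the prior over outputs. In view of this work, the fixed-$\beta$ case of Theorem 1(a) is routine. What is new is the range of temperatures and its sharpness. Approximations with errors polynomial in $1/n$ cannot determine this range, because it is set by events of exponentially small prior probability.

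The closest antecedents of our mechanism are the exact single-input priors of Zavatone-Veth and Pehlevan [14] and Noci et al. [15]. These are mixtures over the numbers of active ReLU units, and they contain an exponentially small atom at zero. Our results concern the singular components of the joint prior at several inputs. That a cold posterior favors the most singular part of the solution set is a basic idea of Watanabe's singular learning theory [16]. Here the gain from a singularity has to be compared with its prior probability as the width grows. Lemma 1 below uses the distance-to-a-subspace method from the study of smallest singular values [23].

Non-perturbative zero-temperature results are available for deep linear networks [11–13]. For nonlinear networks, van Meegen and Sompolinsky [18] found sparse ReLU codes by a mean-field calculation, with a different readout scaling and a diverging sample size. A replica calculation predicts the condensation of a few units at large load [19]. Papagiannouli et al. [20] describe kernel selection in a large deviation scaling. Theorems 1–3 instead keep the standard scaling and the fixed dataset of [1], and vary only the temperature.

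## 7 Conclusions

For the ReLU classifiers studied here, the leading finite-width correction of [1] is accurate over an exponentially large range of inverse temperatures, but not at zero temperature. It is overtaken by networks in which almost all units of a layer are silent on a set of examples. For one hidden layer and for sufficiently deep networks, (2) locates this transition on the exponential scale.

*Limitations.* When $(*)$ fails, we have only the two bounds in Theorem 1. For $L\ge2$ we have not shown that $n^{-1}\log\beta_c$ converges, and the theorems do not require it. The proofs use the exact zeros and homogeneity of the ReLU, the absence of biases, and the equality of targets within a class. They do not cover smooth activations or generic regression targets. Finally, our results describe the exact posterior, and not the time that a sampler would need to reach the collapsed phase.

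# Supplemental Information

Throughout, $\varepsilon=\beta^{-1/2}\in(0,1]$, and asymptotic notation is uniform in $\varepsilon$. A quantity is $e^{-\omega(n)}$ if it decays faster than every exponential. Given the layers before $\ell$, the preactivations of the $n$ units of layer $\ell$ on the training set are independent $\mathcal N(0,K^{(\ell-1)})$ vectors.

## A Preliminary technical results

### A.1 Integrating out the readout layer

For $S\subseteq[p]$, let $K_S$ and $Y_S$ be the restrictions of $K$ and $Y$ to the examples in $S$. Define

$$
w_S=\varepsilon^{-k|S|}\exp\Big(-\frac1{2\varepsilon^2}\sum_{\mu\in S}\|f_\mu-y_\mu\|^2\Big).
$$

Its average over the readout weights is the Gaussian integral

$$
\mathcal L_S=\det(K_S+\varepsilon^2I)^{-k/2}\exp\Big(-\tfrac12\operatorname{tr}Y_S^\top(K_S+\varepsilon^2I)^{-1}Y_S\Big). \tag{A.1}
$$

We drop the subscript when $S=[p]$, and put $Z=\mathbb Ew$. Then $\langle U\rangle=\mathbb E[Uw]/Z$, and $w$ may be replaced by $\mathcal L$ if $U$ does not depend on the readout.

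Let $a^{(\ell)}_\mu$ be the distance from $\psi_\mu^{(\ell)}$ to the span of the vectors $\psi^{(\ell)}_\nu$, $\nu\ne\mu$. Adding an example $\mu$ to a set multiplies the determinant in (A.1) by a Schur complement, which is at least $(a_\mu^{(L)})^2$. It does not decrease the trace in (A.1). Hence

$$
\mathcal L\le\mathcal L_S\prod_{\mu\notin S}\big(a^{(L)}_\mu\big)^{-k}. \tag{A.2}
$$

When $K^{(\ell)}$ is invertible, the diagonal entries of its inverse are $(a^{(\ell)}_\mu)^{-2}$. Therefore

$$
\lambda_{\min}(K^{(\ell)})\ge p^{-1}\min_\mu\big(a^{(\ell)}_\mu\big)^2. \tag{A.3}
$$

### A.2 Examples with many active units remain independent

**Lemma 1.** *Let $R$ be an integer with $2p\le R\le n$, and let $\gamma>0$ satisfy $2e\gamma^2n\le R$. Conditionally on the layers before $\ell$, the probability that $\mu$ activates at least $R$ units of layer $\ell$ and that $a^{(\ell)}_\mu<\gamma a^{(\ell-1)}_\mu$ is at most*

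$$
2^n\,(2e\gamma^2n/R)^{R/4}.
$$

*The same holds when distances are computed within any subset of the examples.*

*Proof.* We may assume $a=a^{(\ell-1)}_\mu>0$. Condition also on $h^{(\ell)}_\nu$ for all $\nu\ne\mu$. Then $h^{(\ell)}_\mu$ is Gaussian with covariance $a^2I_n$, and the span $\mathcal V$ of the vectors $\phi(h_\nu^{(\ell)})$ is a fixed subspace of dimension less than $p$.

On the event in question, there is a set $J$ of $R$ coordinates on which $\phi(h^{(\ell)}_\mu)=h^{(\ell)}_\mu$. The restriction of $h^{(\ell)}_\mu$ to $J$ is then within $\gamma a\sqrt n$ of the restriction of $\mathcal V$. For fixed $J$, project onto a subspace of $\mathbb R^J$ of dimension $j=\lceil R/2\rceil$ orthogonal to the restriction of $\mathcal V$.

A standard Gaussian in $\mathbb R^j$ lies in a given ball of radius $u$ with probability at most $(eu^2/j)^{j/2}$, by bounding its density by $(2\pi)^{-j/2}$. Take $u=\gamma\sqrt n$ and sum over the at most $2^n$ sets $J$. ∎

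Until Appendix E we take

$$
R=\lceil n/\sqrt{\log n}\,\rceil,\qquad\gamma=\exp\big(-(\log n)^{3/4}\big).
$$

Thus $R=o(n)$, $\gamma=n^{-o(1)}$, and the bound in Lemma 1 is $e^{-\omega(n)}$.

Call $\mu$ *sparse in layer $\ell$* if $\psi_\mu^{(\ell-1)}\ne0$ and $\mu$ activates fewer than $R$ units of layer $\ell$. We use the following notation.

- $\mathcal S$ is the random set of examples that are sparse in some layer. An example outside $\mathcal S$ activates at least $R$ units in every layer.
- $\mathcal T$ is the event that at least two layers contain a sparse example. It is empty if $L=1$.
- $\mathcal R$ is the event that, for all $\mu$ and $\ell$, the event in Lemma 1 does not occur and $\|\psi_\mu^{(\ell)}\|\le\gamma^{-1}\|\psi_\mu^{(\ell-1)}\|$.

Lemma 1 and the $\chi^2$ tail bound give $\mathbb P(\mathcal R^c)=e^{-\omega(n)}$. On $\mathcal R$, all kernel entries are at most $n^{o(1)}$ in absolute value, and (A.2) gives

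$$
\mathcal L\le n^{o(1)}\mathcal L_{\mathcal S}. \tag{A.4}
$$

Call a symmetric matrix *tame* if its spectrum lies in $[n^{-1/10},n^{1/10}]$. By (A.3), for large $n$, the kernel $K^{(\ell)}$ is tame on $\mathcal R$ if no example is sparse in layers $1,\dots,\ell$.

### A.3 Prior probabilities of sparse layers

**Lemma 2.** *For every nonempty $S$,*

$$
e^{-o(n)}q^n\le P_S\le L2^{-n},\qquad \mathbb P(\mathcal T)\le e^{o(n)}4^{-n},\qquad \mathbb P(\mathcal S=S,\ \mathcal T^c)\le e^{o(n)}P_S .
$$

*Proof.* Almost surely, $f_\mu=0$ if and only if $\psi_\mu^{(L)}=0$. Hence $P_S\ge P_{[p]}=\mathbb E[q_{[p]}(K^{(L-1)})^n]$. The lower bound follows because $K^{(L-1)}\to K_\infty^{(L-1)}\succ0$ in probability and $q_{[p]}$ is continuous there.

Given $\psi_\mu^{(\ell-1)}\neq0$, the number of units of layer $\ell$ that $\mu$ activates is binomial with parameters $n$ and $1/2$. It is zero with probability $2^{-n}$, and less than $R$ with probability $e^{o(n)}2^{-n}$. This gives the upper bounds on $P_S$ and $\mathbb P(\mathcal T)$.

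On $\{\mathcal S=S\}\cap\mathcal T^c$, all members of $S$ are sparse in the same layer $\ell$. At least $n-pR$ of its units are then silent on all of $S$. By a union bound and Jensen's inequality, this has probability at most

$$
\binom n{pR}\mathbb E\big[q_S(K^{(\ell-1)})^{n-pR}\big]\le e^{o(n)}\Big(\mathbb E\big[q_S(K^{(\ell-1)})^n\big]\Big)^{1-pR/n}\le e^{o(n)}P_S^{1-o(1)} .
$$

Since $P_S\ge e^{-Cn}$, summing over $\ell$ finishes the proof. ∎

The bounds on $\beta_c$ in (3) follow from the bounds on $P_S$.

It remains to bound $q$; clearly $q\le1/2$. The map $\mathsf T$ sends a correlation $u$ to $\pi^{-1}\big(\sqrt{1-u^2}+(\pi-\arccos u)u\big)$ [21]. This function is increasing, and its iterates from $u=0$ satisfy $1-u_\ell\sim9\pi^2/(2\ell^2)$ [22]. Since it sends $-1$ to $0$, all angles in $K_\infty^{(L-1)}$ are $O(1/L)$, uniformly in the data.

Write the normalized coordinates of $h\sim\mathcal N(0,K_\infty^{(L-1)})$ as $z\cos\theta_\mu+z_\mu\sin\theta_\mu$. Here $z$ is the first normalized coordinate, $\theta_1=0$, and the $z_\mu$ are standard Gaussians, jointly independent of $z$. If all $\theta_\mu\le\pi/4$, then

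$$
q=\mathbb P\big(z\le-\max_\mu z_\mu\tan\theta_\mu\big)\ge\frac12-\frac{\sqrt{2\log p}}{\sqrt{2\pi}}\max_\mu\tan\theta_\mu .
$$

This proves (3) for large $L$. Enlarging $C_0$ covers the remaining depths.

## B Bounds on the partition function

### B.1 An upper bound from homogeneity

Given $S$, choose one *representative* in $S$ from each class that $S$ meets. For any other $\mu\in S$, let $\rho_\mu$ be the distance from $\psi_\mu$ to the span of the last-layer features of the representatives. Put

$$
\kappa=\frac{\lambda_{\min}(G_{xx})}{2\lambda_{\max}(G_{xx})},\qquad \mathcal I=\Big[1+\frac1n,\ 1+\frac{1+\kappa}n\Big].
$$

For $n\ge2$ we have $\mathcal I\subset[1,2]$.

**Lemma 3.** *Let $U$ and $U^*$ be nonnegative functions of the hidden activations. Suppose that, for every $\lambda\in\mathcal I^p$, the value of $U$ on the rescaled inputs $\lambda_\mu x_\mu$ is at most the value of $U^*$ on the original inputs. Then, with $C$ depending only on $k$,*

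$$
\mathbb E[U\mathcal L_S]\le(Cn/\kappa)^p\,\varepsilon^{-g(S)}\,\mathbb EU^*,\qquad 
\mathbb E[U\rho_\mu\mathcal L_S]\le(Cn/\kappa)^p\,\varepsilon^{1-g(S)}\,\mathbb EU^* .
$$

Rescaling does not change which units are active. We may therefore take $U^*=U$ when $U$ depends only on $\mathcal S$ and $\mathcal T$.

*Proof.* Let $G=G_{xx}$ and $\Lambda=\operatorname{diag}(\lambda)=(1+1/n)I+E$, where $E$ has operator norm at most $\kappa/n$. Then

$$
\Lambda G\Lambda-G\succeq\frac2nG-\frac{4\kappa}n\lambda_{\max}(G)\,I\succeq0 .
$$

The density of $\mathcal N(0,G)$ is therefore at most $\det\Lambda$ times that of $\mathcal N(0,\Lambda G\Lambda)$. Apply this to the $n$ units of the first layer, and note that $(\det\Lambda)^n\le e^{2p}$. By homogeneity, for every $\lambda\in\mathcal I^p$,

$$
\mathbb E[Uw_S]\le e^{2p}\,\varepsilon^{-k|S|}\,\mathbb E\Big[U^*\prod_{\mu\in S}e^{-\|\lambda_\mu f_\mu-y_\mu\|^2/2\varepsilon^2}\Big]. \tag{B.1}
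$$

For each $\mu\in S$ that is not a representative, keep only the coordinate at which $y_\mu$ equals one, and average $\lambda_\mu$ over $\mathcal I$. For every real $u$,

$$
\frac1{|\mathcal I|}\int_{\mathcal I}e^{-(\lambda u-1)^2/2\varepsilon^2}\,d\lambda\le\frac{Cn\varepsilon}{\kappa}.
$$

Indeed, if $u\le1/4$, the integrand is at most $e^{-1/(8\varepsilon^2)}\le C\varepsilon$. Otherwise its integral over the real line is at most $4\sqrt{2\pi}\,\varepsilon$.

Only the representatives remain. Let $r\le k$ be their number. Their targets are orthonormal, so by (A.1) the average of their factors over the readout is

$$
\varepsilon^{rk}\det(H)^{-k/2}e^{-\operatorname{tr}(H^{-1})/2}
$$

for some positive definite $r\times r$ matrix $H$. This is at most $C\varepsilon^{rk}$, because $x^{-k/2}e^{-1/(2x)}$ is bounded on $(0,\infty)$. The total power of $\varepsilon$ is $-k|S|+(|S|-r)+rk=-g(S)$. This proves the first bound.

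For the second, rescaling multiplies $\rho_\mu$ by at most $2$. In (B.1), retain also the factor $e^{-\lambda_\mu^2f_{\mu j}^2/2\varepsilon^2}\le e^{-f_{\mu j}^2/2\varepsilon^2}$, for one coordinate $j$ with $y_{\mu j}=0$. Average over the $\lambda$'s as before. Given the hidden weights and the outputs of the representatives, $f_{\mu j}$ is Gaussian with variance $\rho_\mu^2$. The retained factor thus has conditional mean at most $\varepsilon/\rho_\mu$, and the rest of the argument is unchanged. ∎

### B.2 A lower bound from collapsed networks

**Lemma 4.** *For large $n$, every layer $\ell$, every $S$ and every tame $G$,*

$$
\mathbb E[w\mid K^{(\ell-1)}=G]\ge e^{-n^{3/4}}\,q_S(G)^n\,\varepsilon^{-g(S)} .
$$

*Proof.* Partition $[p]$ into blocks: the nonempty intersections of $S$ with the classes, and the singletons outside $S$. If there are $b$ blocks, then $g(S)=(k-1)(p-b)$. Choose a leader $\nu_B$ in each block $B$, and put $t=n^{1/4}$.

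*Layer $\ell$.* Reserve one unit for each block $B$, and require its preactivations to satisfy

$$
h_{\nu_B}\in[t,t+1],\qquad|h_\mu-h_{\nu_B}|\le\varepsilon\quad(\mu\in B),\qquad h_\mu\in[-1,0]\quad(\mu\notin B). \tag{B.2}
$$

This region has volume $(2\varepsilon)^{|B|-1}$, and the $\mathcal N(0,G)$ density on it is at least $e^{-Cn^{3/5}}$. Require all other units to be silent on $S$. Together, these requirements have probability at least

$$
e^{-Cn^{3/5}}\,\varepsilon^{p-b}\,q_S(G)^n .
$$

Condition on them. The members of a block $B\subseteq S$ activate only the unit reserved for $B$. By homogeneity, $f_\mu=\lambda_\mu f_{\nu_B}$ for $\mu\in B$, with $|\lambda_\mu-1|\le\varepsilon$.

*Later layers.* Comparing densities with an isotropic Gaussian gives $q_S(G)\ge2^{-p}n^{-p/10}$. An unreserved unit has conditional second moment at most $\operatorname{tr}G/q_S(G)$. Hence $\operatorname{tr}K^{(\ell)}$, and therefore $\operatorname{tr}K^{(L)}$, has conditional mean at most $n^C$.

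In layer $\ell$, each leader is at distance at least $t/\sqrt n=n^{-1/4}$ from the span of the other leaders, because of its reserved unit. With probability $1-o(1)$, each leader activates at least $R$ units in every later layer. By Lemma 1, with probability $1-o(1)$ these distances are then at least $\gamma^Ln^{-1/4}$ in layer $L$. By (A.3) and Markov's inequality, with probability at least $1/2$ the last-layer kernel of the leaders has spectrum in $[n^{-3/5},n^C]$.

*Readout.* Given such a kernel, all $bk$ outputs of the leaders are within $\varepsilon$ of their targets with probability at least $e^{-Cn^{3/5}}\varepsilon^{bk}$. In that case $\|F-Y\|\le C\varepsilon$, so $w\ge c\,\varepsilon^{-pk}$.

Multiplying these bounds proves the lemma, since $(p-b)+bk-pk=-g(S)$. ∎

### B.3 Combining the bounds

Let $M=\max_SP_S\,\varepsilon^{-g(S)}$, where the empty set contributes $1$. Let $\mathcal A_S=\mathcal R\cap\mathcal T^c\cap\{\mathcal S=S\}$. The events $\mathcal A_S$, $\mathcal T$ and $\mathcal R^c$ cover the parameter space.

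**Lemma 5.** *At every depth,*

$$
\mathbb E[w;\mathcal A_S]\le e^{o(n)}P_S\,\varepsilon^{-g(S)},\qquad\mathbb E[w;\mathcal T]\le e^{o(n)}4^{-n}\varepsilon^{-g},\qquad\mathbb E[w;\mathcal R^c]\le e^{-\omega(n)}\varepsilon^{-pk}, \tag{B.3}
$$

*and*

$$
Z\ge c,\qquad Z\ge e^{-o(n)}q^n\varepsilon^{-g}. \tag{B.4}
$$

*Under $(*)$, we also have $Z\ge e^{-o(n)}M$.*

*Proof.* The first bound in (B.3) follows from (A.4) and Lemmas 2 and 3. The second follows from Lemma 2 and Lemma 3 with $S=[p]$. The third uses $w\le\varepsilon^{-pk}$.

We have $Z\ge c$ because $\mathcal L\ge c$ near $K_\infty$. The second bound in (B.4) is Lemma 4 with $\ell=L$ and $S=[p]$, since $K^{(L-1)}\to K_\infty^{(L-1)}$ in probability.

For the last claim, fix $S\ne\emptyset$. If $L=1$, apply Lemma 4 with $G=G_{xx}$, using $P_S=q_S(G_{xx})^n$.

If $q>1/4$, Lemma 2 gives $\mathbb P(\mathcal T\cup\mathcal R^c)=o(P_S)$. Suppose that $\mathcal R\cap\mathcal T^c$ occurs and that $\psi_\mu=0$ for all $\mu\in S$. Each member of $S$ is sparse in the layer where its features first vanish. This must be the same layer $\ell$ for all of them, and no example is sparse earlier. Hence $K^{(\ell-1)}$ is tame. It follows that

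$$
\sum_{\ell=1}^L\mathbb E\big[q_S(K^{(\ell-1)})^n;\ K^{(\ell-1)}\text{ tame}\big]\ge P_S/2 .
$$

Applying Lemma 4 to the largest term gives $Z\ge e^{-o(n)}P_S\,\varepsilon^{-g(S)}$. ∎

## C Proof of Theorem 1

### C.1 Prior moments

Let $\Delta$ be the vector of all entries of $K^{(\ell)}-K^{(\ell)}_\infty$, for $1\le\ell\le L$. We need the following standard estimates [6, 7]:

$$
\mathbb E\|\Delta\|^m=O(n^{-m/2})\quad(m\ge1),\qquad\mathbb E\Delta=O(n^{-1}),\qquad\mathbb E\Delta^{\otimes3}=O(n^{-2}). \tag{C.1}
$$

For completeness, write $K^{(\ell)}=\mathsf T(K^{(\ell-1)})+\xi_\ell$. Given the earlier layers, $\xi_\ell$ is an average of $n$ independent centered matrices, with covariance $\Sigma(K^{(\ell-1)})/n$ for a function $\Sigma$. Both $\mathsf T$ and $\Sigma$ are smooth on positive definite matrices, and they grow at most linearly and quadratically, respectively.

Every $L^m$ norm of $\xi_\ell$ is $O(n^{-1/2})$. By Taylor's theorem and induction on the layer, $\Delta$ is a fixed linear function of $\xi_1,\dots,\xi_L$, plus a remainder whose $L^m$ norms are $O(1/n)$. This gives the first two estimates.

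For the third, consider $\mathbb E[\xi_i\otimes\xi_j\otimes\xi_\ell]$ with $i\le j\le\ell$. It vanishes if $j<\ell$, and it is $O(n^{-2})$ if $i=j=\ell$. If $i<j=\ell$, it equals

$$
n^{-1}\,\mathbb E\big[\xi_i\otimes\big(\Sigma(K^{(\ell-1)})-\Sigma(K_\infty^{(\ell-1)})\big)\big]=O(n^{-2}).
$$

### C.2 Above the critical temperature

If $q>1/4$, then $\beta_c\le16^{n/g}$ for large $n$, by (3). So in every case of part (a) we have $\beta\le e^{-\delta n}\beta_c$, and either $L=1$ or $\beta\le e^{-\delta n}16^{n/g}$.

Let $\chi$ be a smooth function of $K$ with values in $[0,1]$, equal to one near $K_\infty$, and compactly supported in the positive definite matrices. We claim that

$$
\mathbb E\big[(1+|O|)(1-\chi)\mathcal L\big]=O(n^{-2}). \tag{C.2}
$$

Recall that $|O|\le n^{o(1)}$ on $\mathcal R$. There are four contributions.

- On $\mathcal A_\emptyset$, (A.4) gives $\mathcal L\le n^{o(1)}$, and (C.1) gives $\mathbb P(\chi\ne1)=O(n^{-3})$.
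- On $\mathcal A_S$ with $S\ne\emptyset$, use (B.3). If $g(S)=0$, then $P_S\le L2^{-n}$. Otherwise, $P_S\,\varepsilon^{-g(S)}\le(\beta/\beta_c)^{g(S)/2}\le e^{-\delta n/2}$.
- The event $\mathcal T\cap\mathcal R$ is empty if $L=1$. Otherwise, use (B.3) and $4^{-n}\varepsilon^{-g}\le e^{-\delta n/2}$.
- On $\mathcal R^c$, use $\mathcal L\le\varepsilon^{-pk}\le e^{Cn}$ and the Cauchy–Schwarz inequality.

This proves (C.2).

Now let $Q=\chi\mathcal L/\mathcal L(K_\infty)$. The denominator is bounded below, and the derivatives of $Q$ are bounded, uniformly in $\varepsilon\le1$. By (C.1), $\mathbb EQ=1+O(1/n)$. By (C.2),

$$
\langle O\rangle=\mathbb EO+\frac{\operatorname{cov}(O,Q)}{\mathbb EQ}+O(n^{-2}).
$$

Expand $Q=1+Q_1+Q_2+O(\|\Delta\|^3)$, where $Q_j$ is homogeneous of degree $j$ in $\Delta$. Let $O_1$ be the linear part of $O$. By (C.1),

$$
\operatorname{cov}(O,Q-Q_1)=\mathbb E[O_1Q_2]-\mathbb EO_1\,\mathbb EQ_2+O(n^{-2})=O(n^{-2}),
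$$

and $\operatorname{cov}(O,Q_1)=O(1/n)$. Hence $\langle O\rangle=\mathbb EO+\operatorname{cov}(O,Q_1)+O(n^{-2})$. Differentiating (A.1) gives

$$
Q_1=\frac k2\operatorname{tr}\big[(\Gamma^{-1}G_{yy}\Gamma^{-1}-\Gamma^{-1})(K-K_\infty)\big],
$$

which proves (a).

### C.3 Below the critical temperature

By (A.1), $(\det K)^{k/2}\mathcal L\le1$. Since $k\ge2$, Jensen's inequality gives

$$
\langle\det K\rangle\le\big\langle(\det K)^{k/2}\big\rangle^{2/k}\le Z^{-2/k}.
$$

If $\beta\ge e^{\delta n}\beta_c$, then $M\ge e^{\delta n/2}$. Under $(*)$, Lemma 5 then gives $Z\ge e^{cn}$. If $\beta\ge e^{\delta n}q^{-2n/g}$, the same conclusion follows from (B.4) at every depth.

Finally, $\langle\det K\rangle_{\rm pert}=\det K_\infty+O(1/n)$, by (C.1) and $\Gamma\succeq K_\infty$. This proves (b). ∎

## D Collapse of the features

### D.1 From linear dependence to equality

Let $\mu,\nu\in S$ be distinct examples of one class, and choose $\nu$ as the representative of that class. We claim that, for all sufficiently small $\varepsilon$,

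$$
\langle D_{\mu\nu}\rangle\le n^C\big(\varepsilon+\Pi(\rho_\mu>\sqrt\varepsilon)\big)^{1/2}. \tag{D.1}
$$

We first bound the weights. There are $N=O(n^2)$ of them, and $\mathbb E[we^{\|\Theta\|^2/4}]=2^{N/2}Z'$, where $Z'$ is the partition function with all prior variances doubled. Doubling the variances is equivalent to rescaling the inputs, so Lemma 3 gives $Z'\le n^C\varepsilon^{-g}$. With (B.4), this yields $\langle e^{\|\Theta\|^2/4}\rangle\le e^{Cn^2}$. Hence

$$
\langle\|\Theta\|^m\rangle\le C_mn^m\qquad\text{for every }m\ge1. \tag{D.2}
$$

Next, for small $\varepsilon$,

$$
\Pi(\|F-Y\|>\sqrt\varepsilon)\le\varepsilon^{-pk}e^{-1/(2\varepsilon)}/Z\le\varepsilon .
$$

Suppose now that $\|F-Y\|\le\sqrt\varepsilon\le1/2$ and $\rho_\mu\le\sqrt\varepsilon$. Write

$$
\psi_\mu-\psi_\nu=\sum_r\alpha_r\psi_r+\psi^\perp,
$$

where $r$ runs over the representatives and $\|\psi^\perp\|=\rho_\mu$. Applying the readout gives

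$$
\sum_r\alpha_rf_r=f_\mu-f_\nu-W^{(L+1)}\psi^\perp .
$$

The targets $y_r$ are orthonormal, so the left side has norm at least $\|\alpha\|/2$. The right side has norm at most $\sqrt\varepsilon\,(2+\|\Theta\|)$. Since $\|\psi_r\|\le C\|\Theta\|^L$, we obtain $D_{\mu\nu}\le C\varepsilon(1+\|\Theta\|)^{2L+2}$.

On the complementary event, use $D_{\mu\nu}\le C\|\Theta\|^{2L}$. The Cauchy–Schwarz inequality and (D.2) now give (D.1).

### D.2 Proof of Theorem 2

Take $S=[p]$ and $U=1$ in Lemma 3. With (B.4), this gives $\langle\rho_\mu\rangle\le e^{Cn}\varepsilon$. If $A$ is large and $\beta\ge e^{An}$, the right side is at most $\varepsilon^{3/4}$. Markov's inequality and (D.1) give

$$
\langle D_{\mu\nu}\rangle\le n^C\varepsilon^{1/8}\le\varepsilon^{1/10}=\beta^{-1/20}.\qquad∎
$$

### D.3 Proof of Theorem 3

Comparing $S$ with the empty set and using $P_S\le L2^{-n}$ shows that $\varepsilon\le e^{-cn}$. By Lemma 5, $Z\ge e^{-o(n)}P_S\,\varepsilon^{-g(S)}$.

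By (B.3) and the hypothesis, each $\mathcal A_{S'}$ with $S'\ne S$ has exponentially small posterior probability. The event $\mathcal T$ is empty if $L=1$, and otherwise $\Pi(\mathcal T)\le e^{o(n)}(4q)^{-n}$, by (B.3) and (B.4). Also $\Pi(\mathcal R^c)=e^{-\omega(n)}$, because $\beta\le e^{O(n)}$. Hence $\Pi(\mathcal A_S)\ge1-e^{-cn}$, which is the first assertion.

The second bound of Lemma 3, together with (A.4) and Lemma 2, gives $\langle\rho_\mu\mathbf 1_{\mathcal A_S}\rangle\le e^{o(n)}\varepsilon$. Thus $\Pi(\rho_\mu>\sqrt\varepsilon)\le e^{-cn}$, and (D.1) proves the second assertion.

Now let $L=1$ and fix $\eta>0$. For large $n$, Lemma 3 applies with

$$
U=\mathbf 1\{\mathcal S=S,\ \|K-K^S\|>2\eta\},\qquad U^*=\mathbf 1\{\mathcal S=S,\ \|K-K^S\|>\eta\},
$$

because rescaling replaces $K$ by $\Lambda K\Lambda$ with $\Lambda=I+O(1/n)$.

If $\mathcal S=S$, some set of $n-pR$ units is silent on $S$. Condition on a given such set being silent on $S$. Then $K$ is an average of $n$ independent matrices with uniformly subexponential entries, and its mean is $K^S+o(1)$. Bernstein's inequality and a union bound give

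$$
\mathbb EU^*\le\binom n{pR}q_S(G_{xx})^{n-pR}e^{-cn}=e^{-cn+o(n)}P_S .
$$

By (A.4) and Lemma 3, the event $\mathcal A_S\cap\{\|K-K^S\|>2\eta\}$ therefore has exponentially small posterior probability. So does $\mathcal A_S^c$. Since $\eta$ is arbitrary, (D.2) yields $\langle K\rangle\to K^S$. ∎

### D.4 Proof of Corollary 4

The hypothesis implies $q>1/4$. By Theorem 2, we may assume $\beta\le e^{An}$.

Let $S\ne\emptyset,[p]$. Every class has at least two examples, so $g(S)\le g-(k-1)$. By Lemma 2 and the lower bound on $\beta_c$ in (3),

$$
\frac{P_S\,\beta^{g(S)/2}}{P_{[p]}\,\beta^{g/2}}\le e^{o(n)}(2q)^{-n}\beta^{-(k-1)/2}\le e^{o(n)}\big(2q\cdot2^{1/(p-k)}\big)^{-n}.
$$

This is exponentially small. Since $M\ge e^{\delta n/2}$, the set $[p]$ also exceeds the empty set by an exponential factor. Theorem 3 therefore applies with $S=[p]$, and its proof is uniform over this range of $\beta$. ∎

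## E Proof of Theorem 5

Here constants $C$ depend only on $\eta$, and $A$ is chosen large at the end. The hypothesis says that $\varepsilon^p\le n^{-An/2}$. The matrix $G_{xx}$ has smallest eigenvalue $1/2$ and determinant at most one, and $\kappa=1/(2p+2)$.

*A lower bound on $Z$.* A unit's preactivations can be written as $(z_\mu-z_0)/\sqrt2$, with $z_0,\dots,z_p$ independent standard Gaussians. The unit is therefore silent on all examples with probability $1/(p+1)$.

Use the construction (B.2) with $S=[p]$ and $t=2$. The two reserved units satisfy it with probability at least $e^{-Cp}\varepsilon^{p-2}$. The other units are all silent with probability at least $(p+1)^{-n}$. The kernel of the two leaders is then diagonal, with entries in $[4/n,9/n]$. Their four outputs are within $\varepsilon$ of the targets with probability at least $e^{-Cn}\varepsilon^4$, in which case $\|F-Y\|^2\le Cp\varepsilon^2$. Therefore

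$$
Z\ge n^{-Cn}\varepsilon^{-p+2}. \tag{E.1}
$$

*An upper bound.* Apply Lemma 1 with $R=\lceil\eta n\rceil$ and $\gamma=\varepsilon^{1/4}$. Its hypotheses hold when $A$ is large. Its event occurs for some example with probability at most

$$
p\,2^n(2e\sqrt\varepsilon/\eta)^{\eta n/4}\le\varepsilon^{\eta n/10}\le\varepsilon^{2p}.
$$

Since $w\le\varepsilon^{-2p}$, this event contributes at most $1$ to $Z$.

Outside it, let $S$ be the set of examples that activate fewer than $\eta n$ units, and suppose that $p-|S|>\eta p$. As $a_\mu^{(0)}\ge1/\sqrt2$, inequality (A.2) gives

$$
\mathcal L\le2^p\,\varepsilon^{-(p-|S|)/2}\,\mathcal L_S .
$$

For each fixed $S$, Lemma 3 gives $\mathbb E\mathcal L_S\le n^{Cp}\varepsilon^{-|S|}$. Summing over the at most $2^p$ possible sets, these configurations contribute at most $n^{Cp}\varepsilon^{-p+\eta p/2}$ to $Z$.

Dividing the two contributions by (E.1), the posterior probability that the conclusion fails is at most

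$$
n^{Cn}\varepsilon^{\eta p/2-2}\le n^{Cn}\varepsilon^{\eta p/4}\le n^{(C-\eta A/8)n}\le e^{-n},
$$

provided that $A$ is large enough. ∎
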